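\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\title{On-Policy Linear TD Learning with Replay:\\ The Sampling Needed for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether to back up a sampled action or an expectation over actions is a basic design choice in reinforcement learning.
The $Q(\sigma)$ algorithm makes this choice continuous, but its one-step tabular theory suggests that sampling only adds variance.
In this paper, we show that sampling can be necessary for stability when experience is replayed with linear function approximation, even on-policy, and we determine how much is needed.
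Consider $d$ features of joint norm at most one, ridge parameter $\kappa>0$, discount $\gamma<1$, trace decay $\lambda$, and $H=1/((1-\gamma)(1-\gamma\lambda))$.
We give an unbiased backup rule that keeps replay stable on every trajectory, and whose expected sampling variance, summed over an infinite on-policy lifetime, is $O(dH\log(1+H^2/\kappa))$.
For $\gamma\ge1/2$ and small $\kappa$, every stable unbiased rule that fixes each backup when it is stored needs $\Omega(dH\log(1/\kappa))$ in the worst case.
The bounds match when also $\kappa\le1/H$.
We then find the exact high-dimensional stability boundary of unregularized fitted $n$-step $Q(\sigma)$ in a Gaussian feature model.
In this model, for any fixed ratio of transitions to weights above one, on-policy Expected Sarsa diverges with probability tending to one when the discount and the feature correlation share a value close enough to one.
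\end{abstract}

\section{The Choice Between Sampling and Expectation}

\textit{Temporal-difference} (TD) methods for action values differ in how they treat the next action.
Sarsa bootstraps from the action that was taken.
Expected Sarsa averages over the actions that could have been taken, which gives the same mean update with less variance (van Seijen et al.\ 2009).
Tree-backup extends this averaging across multiple steps (Precup, Sutton, and Singh 2000).

The $Q(\sigma)$ algorithm joins these methods through a \textit{degree of sampling}, $\sigma\in[0,1]$ (Sutton and Barto 2018; De Asis et al.\ 2018).
De Asis et al.\ obtained their best results by lowering $\sigma$ from 1 towards 0, and left open how to set it from the state or from the progress of learning.
Daley and Chan (2022) then proved that, in the one-step tabular case, $\sigma=0$ minimizes variance while leaving the contraction rate and fixed point unchanged.
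They conjectured that sampling helps by avoiding the values of untried actions, and proposed tabular rules based on visit counts, which are biased at finite times.

There is also evidence that sampling matters when experience is \textit{replayed} (Lin 1992).
On-policy linear TD converges when every update uses new experience (Tsitsiklis and Van Roy 1997), but a finite batch does not reproduce the action probabilities of its policy (Pavse et al.\ 2020).
Fully sampled backups nevertheless define a contraction on every stored trajectory (Lazaric, Ghavamzadeh, and Munos 2012).
Kumar et al.\ (2022) observed that deep networks behave well with such backups and can destabilize with expectations under the very policy that produced the data.
They gave a sufficient condition on the features for linear TD to fail, and Perdomo et al.\ (2023) related the success of fitted iteration to a spectral radius.
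Random matrix theory has been used to study the error of TD solutions (Thomas 2022; Brellmann et al.\ 2024), in the latter case under an assumption of positive definiteness.
None of these results says how much sampling stability requires.

In this work, we answer that question up to a constant factor for lightly regularized on-policy linear TD($\lambda$).
A finite expected amount of sampling is enough for a whole lifetime, with no assumption on mixing, coverage, or how the policy changes.
No unbiased rule that commits to its backups as it stores them can use substantially less in the worst case.
We also show that the instability does not require specially constructed features, by solving a model with random ones.

\section{MDPs and Unbiased Backups}

An agent interacts with a \textit{Markov decision process} (MDP) with a finite action set $\mathcal A$ and discount $\gamma\in[0,1)$.
Time steps $t=1,2,\dots$ are numbered consecutively across episodes, and $\mathcal H_t$ is the history up to and including the state $S_t$.
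The agent draws $A_t$ from a distribution $\pi_t$, which may depend on all of $\mathcal H_t$, and receives $R_{t+1}$.
Action values are approximated by $\theta^\top\phi(s,a)$ with $\phi(s,a)\in\mathbb R^d$, and we write $\phi_t=\phi(S_t,A_t)$.

Following Daley and Chan (2022), we describe a backup by the weights it places on the actions.
A \textit{backup rule} produces, along with $A_t$, a possibly random probability vector $w_t$ on $\mathcal A$, and permanently stores
\begin{equation}
\psi_t=\sum_a w_t(a)\phi(S_t,a).
\end{equation}
The TD error is
\begin{equation}
\delta_t(\theta)=R_{t+1}+\gamma\theta^\top\psi_{t+1}-\theta^\top\phi_t.
\label{eq:td}
\end{equation}
Throughout, the term in $\psi_{t+1}$ is dropped when $t$ is the last step of an episode or of the stored data.
The rule is \textit{unbiased} if $\E[w_t\mid\mathcal H_t]=\pi_t$.
For example, $Q(\sigma)$ uses $w_t(a)=\sigma_t\mathbf 1\{a=A_t\}+(1-\sigma_t)\pi_t(a)$, which is unbiased whenever $\sigma_t$ is determined by $\mathcal H_t$.

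We measure the sampling at step $t$ by the variance that it can add to a target:
\begin{equation}
v_t=\max_{q\in[-1,1]^{\mathcal A}}\operatorname{Var}\big(w_t^\top q\mid\mathcal H_t\big).
\end{equation}
Expected Sarsa has $v_t=0$, and $Q(\sigma)$ with two equiprobable actions has $v_t=\sigma_t^2$.
The \textit{total sampling} of a rule is $\E\sum_{t=1}^\infty v_t$.

\section{Replay Algorithms}

For $\lambda\in[0,1]$, let $z_t=\gamma\lambda z_{t-1}+\phi_t$ be the \textit{eligibility trace}, where $z_{t-1}$ is taken to be zero at the start of each episode.
Given $N$ stored steps and a ridge parameter $\kappa\ge0$, the \textit{replay update} is
\begin{equation}
\theta\leftarrow\theta+\alpha\Big[\sum_{t\le N}z_t\delta_t(\theta)-\kappa\theta\Big].
\label{eq:replay}
\end{equation}
Its linear part is $I-\alpha M_N$, where
\begin{equation}
M_N=\kappa I+\sum_{t\le N}z_t(\phi_t-\gamma\psi_{t+1})^\top.
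\end{equation}
Replay is \textit{stable} if every eigenvalue of $M_N$ has positive real part, in which case (\ref{eq:replay}) converges for all small enough $\alpha>0$.
If some eigenvalue has negative real part, then (\ref{eq:replay}) diverges from almost every initial $\theta$ for every $\alpha>0$.

The \textit{fitted update} replaces $\alpha$ by $\Lambda_N^{-1}$, where $\Lambda_N=\kappa I+\sum_{t\le N}\phi_t\phi_t^\top$.
This amounts to freezing the targets and solving the regression exactly.
It converges if $I-\Lambda_N^{-1}M_N$ has spectral radius below 1, and diverges from almost every initial $\theta$ if the radius is above 1.

A two-step episode shows what can go wrong.
Let $d=1$ and $\kappa=0$.
The first step has feature 1, and the second has two equiprobable actions with features 0 and 16.
If the agent takes the action with feature 0, then Sarsa has $M_2=1$, whereas Expected Sarsa has $M_2=1-8\gamma$.
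The expectation relies on a value that no stored transition corrects.

\section{The Guarded Backup Algorithm}

The example suggests averaging only over actions whose values the data already constrain.
Define
\begin{equation}
H=\frac1{(1-\gamma)(1-\gamma\lambda)},\qquad\epsilon=\frac1H.
\end{equation}
The \textit{guarded backup}, shown in Algorithm~\ref{alg:guard}, maintains a matrix $C$ that records how far the updates in each direction exceed the bootstrapping in that direction.
An action is \textit{familiar} if the trace it would produce is small relative to $C$, and \textit{novel} otherwise.
When a novel action is taken, it is backed up as a sample.
When a familiar action is taken, the backup is the expectation over all familiar actions.
The rule is unbiased because $w_t$ is the conditional distribution of $A_t$ given this grouping.

The test is a leverage score.
It adapts ideas from barrier methods for spectral sparsification (Batson, Spielman, and Srivastava 2012) and from online row sampling (Cohen, Musco, and Pachocki 2016).
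With rank-one updates of $C^{-1}$, a step costs $O(|\mathcal A|d^2)$ operations.

\begin{algorithm}[tb]
\caption{The guarded backup}
\label{alg:guard}
\begin{algorithmic}
\STATE Input: $\gamma$, $\lambda$, and $\kappa>0$
\STATE $C_0\leftarrow\kappa I$
\FOR{$t=1,2,\dots$}
\STATE $z_t(a)\leftarrow\gamma\lambda z_{t-1}+\phi(S_t,a)$ for each $a$
\STATE $\mathcal F_t\leftarrow\{a: z_t(a)^\top C_{t-1}^{-1}z_t(a)\le1/2\}$
\STATE Draw $A_t$ from $\pi_t$, and set $z_t\leftarrow z_t(A_t)$
\IF{$A_t\in\mathcal F_t$}
\STATE $\psi_t\leftarrow\sum_{a\in\mathcal F_t}\pi_t(a)\phi(S_t,a)\,/\,\pi_t(\mathcal F_t)$
\ELSE
\STATE $\psi_t\leftarrow\phi_t$
\ENDIF
\STATE $y_t\leftarrow\gamma\lambda z_{t-1}+\psi_t$
\STATE $C_t\leftarrow C_{t-1}+(1+\epsilon)z_tz_t^\top-y_ty_t^\top$
\STATE Store $\phi_t$, $\psi_t$, $z_t$, and $R_{t+1}$ for replay
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
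Suppose that:
\begin{enumerate}
\item $\|\phi(s,a)\|\le1$ for all $s$ and $a$.
\item $\gamma\in[0,1)$, $\lambda\in[0,1]$, and $\kappa>0$.
\item Each $A_t$ is drawn from the distribution $\pi_t$ used in its backup.
\end{enumerate}
Then, on every trajectory and for every $N$, the guarded backup satisfies
\begin{equation}
M_N+M_N^\top\succeq\kappa I+\frac1H\sum_{t\le N}z_tz_t^\top,
\label{eq:pd}
\end{equation}
so replay is stable.
If $\lambda=0$, the fitted update is also a $\sqrt\gamma$-contraction in the norm $(\theta^\top\Lambda_N\theta)^{1/2}$.
The expected number of novel actions ever taken is at most $6dH\log(1+4H^2/\kappa)$, and
\begin{equation}
\E\sum_{t=1}^\infty v_t\le24\,dH\log\big(1+4H^2/\kappa\big).
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property.
For every $d\ge1$, $\gamma\in[1/2,1)$, $\lambda\in[0,1]$, and $\kappa\in(0,\kappa_0]$, there is a finite episodic MDP with two equiprobable actions and $\|\phi\|\le1$ on which
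\begin{equation}
\E\sum_{t=1}^\infty v_t\ge c_0\,dH\log(1/\kappa)
\end{equation}
for every backup rule such that:
\begin{enumerate}
\item The rule is unbiased.
\item With probability at least $1/2$, $M_N$ never has a negative eigenvalue at the end of an episode.
\end{enumerate}
\end{theorem}

The proofs are in the appendix.
Together, the theorems show that for $\gamma\ge1/2$ and $\kappa\le\min(\kappa_0,1/H)$, the least worst-case total sampling compatible with stability is
\begin{equation}
\Theta\!\left(\frac{d\,\log(1/\kappa)}{(1-\gamma)(1-\gamma\lambda)}\right).
\end{equation}
The lower bound applies even to rules that know the MDP.

Two further consequences follow from the upper bound and its proof.
First, it gives a schedule for $Q(\sigma)$ itself.
Keep the same recursion for $C_t$, set $\sigma_t=0$ if every action in the support of $\pi_t$ is familiar, and set $\sigma_t=1$ otherwise.
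Then (\ref{eq:pd}) still holds.
If all nonzero action probabilities are at least $\pi_{\min}$, the expected number of steps with $\sigma_t=1$ is at most $6dH\log(1+4H^2/\kappa)/\pi_{\min}$.

Second, finite total sampling preserves the accuracy of expected backups.
Suppose that transitions and rewards are deterministic, the policy is fixed, and its action values equal $\theta_*^\top\phi$.
At the end of an episode, the fixed point $\theta_N$ of (\ref{eq:replay}) satisfies
\[
\theta_N-\theta_*=M_N^{-1}\Big[\sum_{t\le N}z_t\delta_t(\theta_*)-\kappa\theta_*\Big].
\]
The sum is a martingale with second moment at most $H\|\theta_*\|^2\,\E\sum_tv_t$, so it is almost surely bounded.
By (\ref{eq:pd}), the error is then $O(1/N)$ whenever the smallest eigenvalue of $\sum_{t\le N}z_tz_t^\top$ grows linearly.

\section{Random Features}

\subsection{The Random Tree}

We now ask whether a fixed $\sigma$ fails on features that were not designed against it.
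The \textit{random tree} is an episodic environment of depth $N$ with $K\ge2$ equiprobable actions, each leading to a different child state.
Every state-action pair has an independent vector $g(s,a)\sim\mathcal N(0,I_d)$, and
\begin{equation}
\phi(S_t,a)=\beta\phi_{t-1}+g(S_t,a),\qquad\phi_0=0.
\end{equation}
The parameter $\beta\in[0,1)$ sets how slowly the features change.
We store one episode and take $\kappa=0$, so the scale of the features is irrelevant.

In this section we use the atomic $n$-step $Q(\sigma)$ return of De Asis et al.\ (2018), with a constant $\sigma$. Let
\[
c=\sigma+\frac{1-\sigma}K,\qquad b=\frac{(1-\sigma)\sqrt{K-1}}K.
\]
The return at time $t$ is $\theta^\top\phi_t+\sum_{k<n}(\gamma c)^k\delta_{t+k}(\theta)$, with no terms past $N$.
The replay and fitted updates therefore take the same form as before, with $z_t=\sum_{k<\min(n,t)}(\gamma c)^k\phi_{t-k}$.

Stability is governed by one function on the unit circle. For $|\zeta|=|\omega|=1$, let
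\begin{align*}
W(\zeta)&=\sum_{k=0}^{n-1}(\gamma c\zeta)^k,&
B(\zeta)&=(\gamma c\zeta)^n+\gamma\beta(1-c)W(\zeta),\\
e(\zeta)&=\frac{|W(\zeta)|^2}{|1-\beta\zeta|^2},&
x(\zeta)&=\frac{1-\omega B(\zeta)}{|1-\beta\zeta|^2},
\end{align*}
and let $\langle\cdot\rangle$ denote the uniform average over $\zeta$.
For $\rho\in(0,1)$, we show that the equation
\begin{equation}
\big\langle\tau x/(1+\tau x)\big\rangle=\rho
\label{eq:tau}
\end{equation}
has exactly one solution with $\re\tau>0$. Define
\begin{equation}
h(\omega)=\gamma^2b^2\,(\re\tau)\,
\frac{\langle e\,|1+\tau x|^{-2}\rangle}{\langle(\re x)\,|1+\tau x|^{-2}\rangle}.
\label{eq:h}
\end{equation}

\begin{theorem}
\label{thm:random}
In the random tree, fix $K$, $n$, $\sigma$, $\beta$, and $\gamma\in(0,1)$, and let $N\to\infty$ with $d/N\to\rho\in(0,1)$.
The following hold for $n$-step $Q(\sigma)$ with probability tending to one:
\begin{enumerate}
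\item If $\max_\omega h(\omega)<1$, the fitted update has spectral radius below 1.
\item If $\max_\omega h(\omega)>1$, the fitted update has spectral radius above 1.
\item If $h(1)>1$, then $M_N$ has an eigenvalue with negative real part.
\end{enumerate}
\end{theorem}

\subsection{Independent Features}

\begin{corollary}
\label{cor:iid}
If $\beta=0$, then $h$ is the constant
\[
h=\frac{\rho\,\gamma^2b^2\sum_{k<n}(\gamma c)^{2k}}{(1-\rho)\big(1-\rho(\gamma c)^{2n}\big)}.
\]
\end{corollary}

Hence every $\sigma<1$ diverges, for every backup length, when $\rho$ is close enough to 1.
Only Sarsa, for which $b=0$, is stable at all ratios.
For fitted one-step Expected Sarsa with two actions, the critical ratio tends to $3-\sqrt5\approx0.76$ as $\gamma\to1$.

\subsection{Slowly Varying Features}

\begin{corollary}
\label{cor:slow}
If $n=1$ and $\beta=\gamma$, then
\[
\lim_{\gamma\to1}h(1)=\frac{(K-1)(1-\sigma)^2}{(1-\rho)\big(1+(K-1)\sigma\big)^2}.
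\]
\end{corollary}

At $\sigma=0$ the limit is $(K-1)/(1-\rho)$, which exceeds 1 for every $\rho\in(0,1)$.
Thus, however many transitions are stored per weight, on-policy Expected Sarsa diverges under both updates with probability tending to one, provided $\beta=\gamma$ is close enough to 1.

\section{Discussion}

Under replay, sampling trades variance for stability.
Every value that a sampled backup uses as a target is itself updated elsewhere in the data.
An expected backup has this balance only on average, and replay repeatedly amplifies whatever imbalance the stored actions happen to contain.
In the random tree, for instance, the average of $M_N$ over the agent's action choices has a positive semidefinite symmetric part for every $\sigma$ and $n$.

The guarded backup samples where the features are new and moves to expectations as they become familiar.
This resembles the decreasing schedule of De Asis et al.\ (2018) and the count-based rules of Daley and Chan (2022).
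Their experiments did not use replay, however, so our theorems give a separate reason for such schedules and do not explain those measurements.

Theorem~\ref{thm:lower} concerns the choice of backup within the update (\ref{eq:replay}).
It does not cover biased backups, rules that revise old backups, large ridge parameters, or other ways of solving the linear system.
Theorems~\ref{thm:upper} and~\ref{thm:lower} also use traces with the constant decay $\gamma\lambda$, and so do not include the action-dependent decay of Tree-backup under a non-uniform policy.

\section{Conclusions}

We determined, up to an absolute constant, the worst-case total sampling that stored unbiased backups need to keep on-policy linear TD($\lambda$) stable under replay, for $\gamma\ge1/2$ and a small ridge parameter.
The guarded backup attains this amount and is stable on every trajectory.
In a Gaussian model, we also located the stability boundary of fitted $n$-step $Q(\sigma)$.

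Our study was theoretical, and several questions remain.
First, the rule could be extended to off-policy targets.
Second, one could ask how much is saved by revising old backups.
Third, the familiarity test could be tried on the learned features of a neural network.

\section{Appendix}

\subsection{Proof of Theorem 1}

\paragraph{Stability.}
Suppose $C_{t-1}\succ0$.
If $A_t$ is novel, then $y_t=z_t$ and $C_t=C_{t-1}+\epsilon z_tz_t^\top$.
If $A_t$ is familiar, then $y_t$ is a convex combination of the familiar $z_t(a)$, so $y_t^\top C_{t-1}^{-1}y_t\le1/2$ and
\begin{equation}
C_{t-1}-y_ty_t^\top\succeq C_{t-1}/2.
\label{eq:half}
\end{equation}
By induction $C_t\succeq2^{-t}\kappa I$ for all $t$, and therefore
\begin{equation}
\sum_{t\le N}y_ty_t^\top\preceq\kappa I+(1+\epsilon)\sum_{t\le N}z_tz_t^\top.
\label{eq:dom}
\end{equation}

Extend each stored episode, including an unfinished one, by infinitely many steps with $\phi=\psi=0$.
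This leaves $M_N$ unchanged.
On the added steps $y_t=z_t$ decays geometrically, so (\ref{eq:dom}) also holds for the extended sums.
Fix $\theta$, and let $u_t=\theta^\top z_t$, $u'_t=\theta^\top y_t$, $U=\sum u_t^2$, and $U'=\sum u_t'^2$.
Within an episode, $\theta^\top\phi_t=u_t-\gamma\lambda u_{t-1}$ and $\theta^\top\psi_{t+1}=u'_{t+1}-\gamma\lambda u_t$. Hence
\begin{align*}
\theta^\top M_N\theta
&=\kappa\|\theta\|^2+(1+\gamma^2\lambda)U-\gamma\lambda\sum u_tu_{t-1}-\gamma\sum u_tu'_{t+1}\\
&\ge\kappa\|\theta\|^2+(1+\gamma^2\lambda-\gamma\lambda)U-\tfrac\gamma2(U+U')\\
&\ge(1-\gamma/2)\big(\kappa\|\theta\|^2+\epsilon U\big).
\end{align*}
The last line uses (\ref{eq:dom}) and $\epsilon=1-\gamma-\gamma\lambda+\gamma^2\lambda$.
This proves (\ref{eq:pd}).

If $\lambda=0$, the linear part of the fitted update sends $\theta$ to $\Lambda_N^{-1}\sum_t\phi_tf_t$, where $f_t=\gamma\theta^\top\psi_{t+1}$.
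Its squared $\Lambda_N$-norm is at most $\sum_tf_t^2$.
By (\ref{eq:dom}), this is at most $\gamma^2(2-\gamma)\,\theta^\top\Lambda_N\theta\le\gamma\,\theta^\top\Lambda_N\theta$.

\paragraph{Total sampling.}
We use a version of the log-determinant potential (Abbasi-Yadkori, P\'al, and Szepesv\'ari 2011) that is bounded above:
\[
\Pi(C)=\log\det C-\log\det(C+4H^2I)<0.
\]
For $D\succ0$, define the quadratic forms $p(z)=z^\top D^{-1}z$, $q(z)=z^\top(D+4H^2I)^{-1}z$, and $r=p-q\ge0$.
The matrix determinant lemma gives, for $k\ge0$,
\begin{equation}
\Pi(D+kzz^\top)-\Pi(D)=\log\frac{1+kp(z)}{1+kq(z)}=\log\Big(1+\frac{k\,r(z)}{1+kq(z)}\Big).
\label{eq:pot}
\end{equation}
Every candidate trace has $\|z\|^2\le(1-\gamma\lambda)^{-2}\le H$, and so $q(z)\le\epsilon/4\le1/4$.

If $A_t$ is novel, apply (\ref{eq:pot}) with $D=C_{t-1}$ and $k=\epsilon$:
\[
\Pi(C_t)-\Pi(C_{t-1})\ge\log\frac{1+\epsilon/2}{1+\epsilon/4}\ge\frac{\epsilon/4}{1+\epsilon/2}\ge\frac\epsilon6.
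\]
Now condition on $\mathcal H_t$ and on $A_t$ being familiar.
Then $y_t$ is fixed, and is the conditional mean of $z_t$.
Let $D=C_{t-1}-y_ty_t^\top$.
Since $(1+\epsilon)q(z_t)\le\epsilon$, equation (\ref{eq:pot}) gives
\[
\Pi(C_t)\ge\Pi(D)+\log(1+r(z_t)),\qquad
\Pi(C_{t-1})\le\Pi(D)+\log(1+r(y_t)).
\]
By (\ref{eq:half}), all familiar traces lie in the convex set $\{r\le1\}$.
The function $\log(1+r)$ is convex there, because $\sqrt r$ is a seminorm and $s\mapsto\log(1+s^2)$ is convex and increasing on $[0,1]$.
By Jensen's inequality, the conditional mean of $\Pi(C_t)-\Pi(C_{t-1})$ is nonnegative.

Summing over $t$, we obtain for every $N$
\[
\frac\epsilon6\sum_{t\le N}\Prob(A_t\notin\mathcal F_t)\le\E\,\Pi(C_N)-\Pi(C_0)\le d\log(1+4H^2/\kappa).
\]
Given $\mathcal H_t$, a backup of values in $[-1,1]$ is constant on familiar actions and is always within 2 of that constant.
Thus $v_t\le4\,\Prob(A_t\notin\mathcal F_t\mid\mathcal H_t)$, which completes the proof.

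For the schedule with $\sigma_t\in\{0,1\}$, steps with $\sigma_t=0$ are familiar steps as above.
A step with $\sigma_t=1$ adds $\epsilon z_tz_t^\top$ to $C$.
It never decreases $\Pi$, and increases it by at least $\epsilon/6$ with probability at least $\pi_{\min}$.
The same argument gives the stated bound. \qed

\subsection{Proof of Theorem 2}

Label the actions $\xi_t=\pm1$, and write $w_t(\pm1)=(1\pm\chi_t)/2$.
For an unbiased rule, $\E[\chi_t\mid\mathcal H_t]=0$ and $v_t=\E[\chi_t^2\mid\mathcal H_t]\le1$.

\paragraph{One corridor.}
A \textit{corridor} is a fixed sequence of states with scalar features, in which both actions lead to the next state.
One episode in it contributes $X=\sum_tz_t(\phi_t-\gamma\psi_{t+1})$ to $M_N$.
Write $X=X_0-T$, where $X_0$ is the contribution under Expected Sarsa, which depends only on the actions in that episode.
We construct a corridor with features in $[0,16]$, and a number $u\ge1$, such that, conditionally on all earlier episodes,
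\begin{equation}
\Prob(X_0\le-2u)\ge p,\qquad\E|X|\le Cu,\qquad\E T^2\le\frac{Cu^2}H\,\E\sum_tv_t.
\label{eq:gadget}
\end{equation}
Here the sum is over the episode, and $p,C>0$ are absolute constants.

Let $\ell=1/(1-\gamma\lambda)$, $L=\lceil H\rceil$, $\eta=\ell/\sqrt L\le1$, and $u=\ell^2$.
Take $L$ states with $\phi_t=1+\eta\xi_t$.
Then $\psi_t=1+\eta\chi_t$ and $|z_t|\le2\ell$.
The difference $T=\gamma\eta\sum_{t<L}z_t\chi_{t+1}$ is a martingale sum, so $\E T^2\le4u^2L^{-1}\E\sum_tv_t\le4u^2$.

Let $X_1$ be the contribution under Sarsa, and let $S$ be the shift matrix, $(Sf)_t=f_{t+1}$, with last row zero.
As a function of the feature sequence $f$,
\[
X_1(f)=f^\top\big[I-\gamma(1-\lambda)S(I-\gamma\lambda S)^{-1}\big]f.
\]
The subtracted matrix has norm at most 1, so $0\le X_1(f)\le2\|f\|^2$.
Direct evaluation gives $X_1(\mathbf 1)\le(1-\gamma)(L-1)\ell+\ell\le2u$.
Therefore $0\le X_1\le2X_1(\mathbf 1)+2X_1(\eta\xi)\le8u$. Moreover,
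\[
X_0=X_1+T',\qquad T'=\gamma\eta\sum_{t<L}z_t\xi_{t+1},
\]
and $\E T'^2\le4u^2$. It follows that $\E|X|\le12u$.

The trace $z_t$ has mean $\ell(1-(\gamma\lambda)^t)$ and variance at most $\eta^2\ell$. Thus
\[
T'/u=\gamma L^{-1/2}\sum_{t<L}\big(1-(\gamma\lambda)^t\big)\xi_{t+1}+\Delta,
\qquad\E\Delta^2\le\ell/L\le1-\gamma.
\]
As $\gamma\to1$, uniformly in $\lambda$, the first term has variance tending to 1 and independent summands tending to 0.
So $T'/u$ converges in law to a standard normal variable.
Hence there is an absolute $\gamma_0<1$ such that $\Prob(T'\le-10u)$ is bounded away from zero for $\gamma\ge\gamma_0$.
This proves (\ref{eq:gadget}) in that range.

For $1/2\le\gamma<\gamma_0$, use the two-step example, $\phi_1=1$ and $\phi_2=8(1+\xi_2)$, with $u=1$.
Here $X_0=1-8\gamma\le-3$ with probability $1/2$, $X$ is bounded, and $T=8\gamma\chi_2$.
Since $H\le(1-\gamma_0)^{-2}$, (\ref{eq:gadget}) holds again.

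\paragraph{Many corridors.}
Let $R$ be a large absolute constant, and $J=\lfloor\log_R(1/(256\kappa))\rfloor$.
For $1\le i\le d$ and $1\le j\le J$, make a copy of the corridor with its features multiplied by $\sqrt{\kappa R^j}$ and placed in coordinate $i$.
All features have norm at most 1, and $M_N$ is diagonal.
Each episode independently starts in copy $(i,j)$ with probability proportional to $9^{-j}$.
The rewards are zero.

Consider the first episode in copy $(i,j)$.
The probability that some copy $(i,l)$ with $l>j$ came earlier is at most $\sum_{k\ge1}9^{-k}=1/8$.
For $l<j$, the expected number of earlier episodes in copy $(i,l)$ is $9^{j-l}$.
By (\ref{eq:gadget}), the sum of $\kappa$ and the absolute contributions of these episodes has mean at most
\[
\kappa+Cu\kappa R^j\sum_{k\ge1}(9/R)^k\le u\kappa R^j/8,
\]
once $R$ is large enough.
By Markov's inequality and condition 2, with probability at least $1/2-1/8-1/8=1/4$ this episode begins with the $i$th diagonal entry below $u\kappa R^j$, and with no negative eigenvalue at the end of any earlier episode.

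Independently of that event, $X_0\le-2u$ with probability at least $p$.
If also $|T|\le u$, this episode is the first to end with a negative eigenvalue.
Call the latter event $E_{ij}$, and let $V_{ij}$ be the sum of $v_t$ over the episode.
Chebyshev's inequality gives
\[
p/4\le\Prob(E_{ij})+(C/H)\,\E V_{ij}.
\]
The events $E_{ij}$ are disjoint and have total probability at most $1/2$, and the episodes are distinct. Therefore
\[
\E\sum_{t=1}^\infty v_t\ge\frac HC\Big(\frac{dJp}4-\frac12\Big).
\]
Choose $\kappa_0$ so that $J\ge4/p$ and $J\ge\frac12\log_R(1/\kappa)$ for all $\kappa\le\kappa_0$.
The result follows. \qed

\subsection{Proof of Theorem 3}

We use the following published results.
\begin{enumerate}
\item[(F1)] If $G$ is an $N\times d$ standard Gaussian matrix and $d/N\to\rho\in(0,1)$, the singular values of $G/\sqrt N$ lie in a fixed compact subset of $(0,\infty)$, except with exponentially small probability (Davidson and Szarek 2001).
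\item[(F2)] $GG^\top/N$ is asymptotically free from bounded deterministic matrices whose joint moments converge. In particular, normalized traces of products converge in probability to limits determined by $\rho$ and those moments (Collins and \'Sniady 2006).
\item[(F3)] Let $Z$ be $d\times d$ with independent real $\mathcal N(0,1/d)$ entries. Let $X$ be deterministic and complex, with the spectral distribution of $XX^*$ converging to $\mu$. Then that of $(X-Z)(X-Z)^*$ converges to a nonrandom law $\nu$. For $y>0$, the number $m=\int(s+y)^{-1}d\nu(s)$ satisfies $m/(1+m)=\int(t+y(1+m)^2)^{-1}d\mu(t)$ (Dozier and Silverstein 2007).
\item[(F4)] For a matrix of full row rank, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others (Tao and Vu 2010).
\end{enumerate}
For a $d\times d$ matrix $Y$, write $\eta(Y)=\|Y\|_F^2/d$.

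\begin{lemma}
\label{lem:det}
Let $Z$ be as in (F3), fix $C$, and let $\eta=\eta(Y)$.
Uniformly over deterministic complex $Y$ with $\|Y\|\le C$, as $d\to\infty$:
\begin{enumerate}
\item[(i)] If $\eta<1$, then $\E|\det(I-YZ)|^2\le1/(1-\eta)$.
\item[(ii)] For fixed $j\ge1$, $\E|\tr(YZ)^j|^2\le(j+1)\eta^j+O(1/d)$.
\item[(iii)] If $\|Y^{-1}\|\le C$, then
$\E\big[(\eta-1)_+^2/(2C^4)-d^{-1}\log|\det(I-YZ)|^2\big]_+\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand the determinant in principal minors and apply the Cauchy--Binet formula.
Distinct minors of $Z$ are orthogonal, and those of order $k$ have second moment $k!/d^k$.
The expectation is therefore $\sum_kk!\,d^{-k}e_k\le\sum_k\eta^k$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues of $YY^*$.

(ii) Apply Wick's formula to the $2j$ factors of $Z$.
Each pairing contributes $d^{-j}$ times a product of traces of words in $Y$, its transpose, and their conjugates.
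The words have even lengths that sum to $2j$.
A pairing thus contributes $O(1/d)$ unless all words have length two, in which case it contributes at most $\eta^j$ in modulus.
This happens exactly when the pairing commutes with the cyclic successor map of the two original traces.
There are $j$ such pairings that exchange the traces, and at most one that preserves them.

(iii) Let $X=Y^{-1}$.
It suffices to treat sequences for which the spectral distribution of $XX^*$ converges to some $\mu$ on $[C^{-2},C^2]$.
Let $k(u)=\int(t+u)^{-1}d\mu(t)$, so that $\eta\to k(0)$ and $|k'|\le C^4$.
With $m$ as in (F3) and $u=y(1+m)^2$, we have $k(u)=m/(1+m)<1$ and
\[
\int\log(s+y)\,d\nu(s)=\int\log(t+u)\,d\mu(t)-ym^2.
\]
This formula is known (Hachem, Loubaton, and Najim 2007).
To check it, note that both sides have derivative $m$ in $y$, and that their difference vanishes as $y\to\infty$.
Since $ym^2=uk(u)^2$ and $k$ is decreasing, for every $y>0$,
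\begin{align}
\int\log(s+y)\,d\nu-\int\log t\,d\mu
&=\int_0^u\big(k(v)-k(u)^2\big)\,dv\nonumber\\
&\ge\int_0^\infty(k(v)-1)_+\,dv\ge\frac{(k(0)-1)_+^2}{2C^4}.
\label{eq:gain}
\end{align}

It remains to remove $y$.
Let $s_1\ge\dots\ge s_d$ be the singular values of $X-Z$, and delete $l$ of its rows.
Given the other remaining rows, the distance from one row to their span is the norm of its image under a complex orthogonal projection $P$ of rank $l+1$.
The real matrix $(P+\bar P)/2\succeq P/2$ has $l+1$ eigenvalues of at least $1/2$.
Hence the squared distance stochastically dominates $1/(2d)$ times a chi-square variable with $l+1$ degrees of freedom.

For $2\le l<d/2$, (F4) and interlacing now give $\E s_{d-2l}^{-2}\le2d^2/(l^2-1)$.
For $l=0$, each distance has a moment of order $-1/2$ that is $O(d^{1/4})$, so (F4) gives $\E\log(1+y/s_d^2)=O(\log d)$.
Use this last bound for the four smallest singular values, and Jensen's inequality for the rest.
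For an absolute constant $C'$,
\[
\limsup_d\ \E\,\frac1d\sum_i\log(1+y/s_i^2)\le\int_0^1\log(1+C'y/v^2)\,dv,
\]
which tends to 0 with $y$. Finally,
\[
\log|\det(I-YZ)|^2=\sum_i\log(s_i^2+y)-\log\det XX^*-\sum_i\log(1+y/s_i^2).
\]
The function $\log(s+y)$ is continuous and bounded below, so (F3) and (\ref{eq:gain}) prove the claim on letting $d\to\infty$ and then $y\to0$.
\end{proof}

\paragraph{Reduction.}
Let $\Phi$ and $\Psi$ have rows $\phi_t^\top$ and $\psi_t^\top$, let $S$ be the $N\times N$ shift, and define
\[
\mathbf W=\sum_{k<n}(\gamma cS)^k,\qquad
\mathbf B=(\gamma cS)^n+\gamma\beta(1-c)\mathbf WSS^\top.
\]
Then $\|\mathbf B\|\le\gamma\big(c^n+(1-c)\sum_{k<n}c^k\big)=\gamma$.
Separating the actions taken from those not taken gives
\[
\Phi=DG,\qquad\Psi=\big(cI+\beta(1-c)S^\top\big)\Phi+bG',
\]
where $D=(I-\beta S^\top)^{-1}$, and $G$ and $G'$ are independent standard Gaussian matrices. Consequently,
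\[
M_N=\Phi^\top\mathbf W(\Phi-\gamma S\Psi)=\Phi^\top(I-\mathbf B)\Phi-\gamma b\,\Phi^\top\mathbf WSG'.
\]
If we instead fix the tree and average over the actions, $\Psi$ may be replaced by $\Phi$.
The same norm estimate gives $\|I-\mathbf W(I-\gamma S)\|\le\gamma$, which justifies the remark in the Discussion.

If $b=0$, then $h=0$ and the fitted update has spectral radius at most $\|\mathbf B\|<1$. Assume $b>0$.
Given $\Phi$, the matrix $\gamma b\,\Phi^\top\mathbf WSG'$ has the law of $LZ$, where
\[
L=\gamma b\sqrt d\,\big(\Phi^\top\mathbf WSS^\top\mathbf W^\top\Phi\big)^{1/2}.
\]
The matrices $D$ and $\mathbf W=(I-(\gamma cS)^n)(I-\gamma cS)^{-1}$ and their inverses are bounded, and $SS^\top$ is a projection of rank $N-1$.
By (F1), with probability tending to one, all singular values of $\Phi^\top\Phi$ and $L$ are of order $N$.
The same is true of $\Phi^\top(I-\omega\mathbf B)\Phi$ on compact subsets of $|\omega|<1/\gamma$, because its Hermitian part is at least $(1-\gamma|\omega|)\Phi^\top\Phi$. Set
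\[
Y(\omega)=\omega\big(\Phi^\top(I-\omega\mathbf B)\Phi\big)^{-1}L,\qquad f(\omega)=\det(I-Y(\omega)Z).
\]
Since $(1-\omega)\Lambda_N+\omega M_N=\Phi^\top(I-\omega\mathbf B)\Phi-\omega LZ$, we have $f(\omega)=0$ exactly when $1/\omega$ is an eigenvalue of $I-\Lambda_N^{-1}M_N$.

\begin{lemma}
\label{lem:limit}
For $|\omega|=1$, equation (\ref{eq:tau}) has a unique solution with $\re\tau>0$, and $\eta(Y(\omega))\to h(\omega)$ in probability.
\end{lemma}

\begin{proof}
Note that $\re x$ is bounded away from zero.
Given a solution, let $F=\tau x/(1+\tau x)$. Then
\[
\rho-\langle|F|^2\rangle=\tau\,\langle x|1+\tau x|^{-2}\rangle.
\]
This number is real, and is a product of two numbers with positive real part, so it is positive.
For two solutions, $0=\langle F_1-F_2\rangle=(1-\tau_2/\tau_1)(\rho-\langle F_1F_2\rangle)$.
The last factor is nonzero by the Cauchy--Schwarz inequality, which proves uniqueness.

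Let $X=D^\top(I-\omega\mathbf B)D$, $E=D^\top\mathbf WSS^\top\mathbf W^\top D$, and $J=(G^\top XG)^{-1}$. Then
\[
\eta(Y(\omega))=\gamma^2b^2\tr\big(JG^\top EGJ^*\big).
\]
Replacing $S$ by the cyclic shift changes $X$ and $E$ by matrices of bounded rank and norm.
Their joint moments therefore converge to those of $x(\zeta)$ and $e(\zeta)$.
By (F1), $NJ$ is uniformly approximated by polynomials in $G^\top XG/N$ and its adjoint.
By (F2), we may thus compute the limit with $X$ and $E$ diagonal, their entries $x_i$ and $e_i$ being the values of $x$ and $e$ at the $N$th roots of unity.

In that case $J=(\sum_ix_ig_ig_i^\top)^{-1}$, where the $g_i^\top$ are the rows of $G$.
Let $J_i$ be the same inverse with term $i$ omitted, and let $\tau_N=\tr J$.
With probability tending to one, all singular values of $J$ and of every $J_i$ are of order $1/N$.
The identity $J+J^*=J^*(J^{-1}+J^{-*})J$ shows that $\tau_N$ then stays in a compact subset of the open right half-plane, so $1+\tau_Nx_i$ is bounded away from zero.

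The difference $J-J_i$ has rank one and norm $O(1/N)$, and $J_i$ is independent of $g_i$.
Concentration of Gaussian quadratic forms gives $g_i^\top J_ig_i=\tau_N+o(1)$ and $\|J_ig_i\|^2=(1+o(1))\|J\|_F^2$ in probability, uniformly in $i$.
Using $Jg_i=J_ig_i/(1+x_ig_i^\top J_ig_i)$, we obtain
\begin{align*}
d/N&=\frac1N\sum_ix_ig_i^\top Jg_i=\Big\langle\frac{\tau_Nx}{1+\tau_Nx}\Big\rangle+o(1),\\
\bar\tau_N&=\sum_ix_i\|Jg_i\|^2=N\|J\|_F^2\,\langle x|1+\tau_Nx|^{-2}\rangle+o(1),\\
\tr\big(JG^\top EGJ^*\big)&=\sum_ie_i\|Jg_i\|^2=N\|J\|_F^2\,\langle e|1+\tau_Nx|^{-2}\rangle+o(1).
\end{align*}
By compactness, the first line shows that $\tau$ exists and that $\tau_N\to\tau$.
Taking real parts in the second line and substituting into the third gives (\ref{eq:h}).
\end{proof}

On the event supplied by (F1), $Y$ is Lipschitz near the unit circle, uniformly in $N$.
Hence $h$ is continuous, and the convergence in Lemma~\ref{lem:limit} is uniform in $\omega$.
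We now condition on any sequence of matrices $\Phi$ for which these bounds and this convergence hold.

\paragraph{Statement 1.}
We follow the characteristic polynomial method of Bordenave, Chafa\"i, and Garc\'ia-Zelada (2022).
There are $s\in(1,1/\gamma)$ and $\eta_0<1$ such that $\eta(Y(\omega))\le\eta_0$ on $|\omega|=s$ for large $N$.
By Lemma~\ref{lem:det}(i) and Cauchy's formula, the functions $f$ are tight as holomorphic functions on $|\omega|<s$.

Near zero, $\log f=-\sum_j\tr(YZ)^j/j$.
Since $Y(0)=0$, its $k$th Taylor coefficient $l_k$ involves only $j\le k$.
Lemma~\ref{lem:det}(ii) and Cauchy's formula give
\[
\limsup_N\E|l_k|\le s^{-k}\sum_{j\ge1}\frac{\sqrt{j+1}}j\,\eta_0^{j/2}.
\]
Each $l_k$ is a fixed polynomial in the Taylor coefficients of $f$.
By Fatou's lemma, the same bound holds for every subsequential limit in law of $f$.
Such a limit is almost surely the exponential of a series that converges on $|\omega|<s$, and so has no zeros there.
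Thus, with probability tending to one, $f$ has no zero in the closed unit disc.

\paragraph{Statement 2.}
On the unit circle, $Y$ and $Y^{-1}$ are uniformly bounded, and $\eta(Y)$ exceeds a constant greater than 1 on a fixed arc.
By Lemma~\ref{lem:det}(iii), Fubini's theorem, and Markov's inequality, the average of $\log|f|$ over the circle is at least a positive multiple of $d$, with probability tending to one.
Since $f(0)=1$, Jensen's formula gives a zero in the open unit disc.

\paragraph{Statement 3.}
For $\re y\ge0$, let
\[
\tilde Y(y)=\big(yNI+\Phi^\top(I-\mathbf B)\Phi\big)^{-1}L,\qquad\tilde f(y)=\det(I-\tilde Y(y)Z).
\]
If $\tilde f(y)=0$, then $-yN$ is an eigenvalue of $M_N$.
Choose a constant $y_0>0$ with $\|\tilde Y(y_0)\|\le1/2$, and consider the circle $|y-y_0|=y_0$.
On it, $\tilde Y$ and $\tilde Y^{-1}$ are uniformly bounded and $\tilde Y$ is uniformly Lipschitz.
It passes through 0, where $\tilde Y(0)=Y(1)$.
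As in the proof of statement 2, the average of $\log|\tilde f|$ over this circle is at least a positive multiple of $d$, with probability tending to one.
By Lemma~\ref{lem:det}(i), $|\tilde f(y_0)|$ is bounded in probability.
Jensen's formula therefore gives a zero inside the circle, where $\re y>0$. \qed

\subsection{Proofs of Corollaries 1 and 2}

Suppose $\beta=0$, and let $r=\omega(\gamma c)^n$, so that $x=1-r\zeta^n$.
By the mean value property, $\tau=\rho/(1-\rho)$ solves (\ref{eq:tau}).
The weight $|1+\tau x|^{-2}$ is proportional to $|1-\rho r\zeta^n|^{-2}$.
Under this weight, normalized, $\zeta^n$ has mean $\rho\bar r$, and $\zeta^k$ has mean zero for $0<|k|<n$.
So $e=|W|^2$ has mean $\sum_{k<n}(\gamma c)^{2k}$, and $x$ has mean $1-\rho|r|^2$.
Substituting into (\ref{eq:h}) proves Corollary~\ref{cor:iid}.

Now suppose $n=1$, $\beta=\gamma$, and $\omega=1$.
Then $x=F/P$ and $e=1/P$, where
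\[
F=(1-c)(1-\gamma^2)+c(1-\gamma\zeta),\qquad P=|1-\gamma\zeta|^2.
\]
Conjugate symmetry and uniqueness make $\tau$ real, so the integrand in (\ref{eq:tau}) has modulus at most 1.
If $c\tau\to t\in[0,\infty]$ along a sequence $\gamma\to1$, dominated convergence gives
\[
\rho=\big\langle t/(1+t-\bar\zeta)\big\rangle=t/(1+t),
\]
read as 1 when $t=\infty$.
Hence $c\tau\to t=\rho/(1-\rho)$.

Let $\Omega=P/|P+\tau F|^2$, so that $h(1)=\gamma^2b^2\tau\langle\Omega\rangle/\langle\Omega\re F\rangle$.
Since $|F|^2\ge c^2P$, we have $\Omega\le(c\tau)^{-2}$.
Also $\Omega\to|1+t-\bar\zeta|^{-2}$ for $\zeta\ne1$.
Under this limiting weight, $\zeta$ has mean $1/(1+t)=1-\rho$.
Therefore $\langle\Omega\re F\rangle/\langle\Omega\rangle\to c\rho$, and $h(1)\to b^2/(c^2(1-\rho))$.
This is Corollary~\ref{cor:slow}. \qed

\section{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

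Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \textit{NIPS}.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. \textit{SIAM Journal on Computing} 41.

Bordenave, C.; Chafa\"i, D.; and Garc\'ia-Zelada, D. 2022. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \textit{Probability Theory and Related Fields} 182.

Brellmann, D.; Berthier, E.; Filliat, D.; and Frehse, G. 2024. On double descent in reinforcement learning with LSTD and random features. In \textit{ICLR}.

Cohen, M. B.; Musco, C.; and Pachocki, J. 2016. Online row sampling. In \textit{APPROX/RANDOM}.

Collins, B., and \'Sniady, P. 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \textit{Communications in Mathematical Physics} 264.

Daley, B., and Chan, I. 2022. Adaptive tree backup algorithms for temporal-difference reinforcement learning. arXiv:2206.01896.

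Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, volume 1.

De Asis, K.; Hernandez-Garcia, J. F.; Holland, G. Z.; and Sutton, R. S. 2018. Multi-step reinforcement learning: A unifying algorithm. In \textit{AAAI}. arXiv:1703.01327.

Dozier, R. B., and Silverstein, J. W. 2007. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \textit{Journal of Multivariate Analysis} 98.

Hachem, W.; Loubaton, P.; and Najim, J. 2007. Deterministic equivalents for certain functionals of large random matrices. \textit{Annals of Applied Probability} 17.

Kumar, A.; Agarwal, R.; Ma, T.; Courville, A.; Tucker, G.; and Levine, S. 2022. DR3: Value-based deep reinforcement learning requires explicit regularization. In \textit{ICLR}.

Lazaric, A.; Ghavamzadeh, M.; and Munos, R. 2012. Finite-sample analysis of least-squares policy iteration. \textit{Journal of Machine Learning Research} 13.

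Lin, L.-J. 1992. Self-improving reactive agents based on reinforcement learning, planning and teaching. \textit{Machine Learning} 8.

Pavse, B.; Durugkar, I.; Hanna, J.; and Stone, P. 2020. Reducing sampling error in batch temporal difference learning. In \textit{ICML}.

Perdomo, J. C.; Krishnamurthy, A.; Bartlett, P.; and Kakade, S. 2023. A complete characterization of linear estimators for offline policy evaluation. \textit{Journal of Machine Learning Research} 24.

Precup, D.; Sutton, R. S.; and Singh, S. 2000. Eligibility traces for off-policy policy evaluation. In \textit{ICML}.

Sutton, R. S., and Barto, A. G. 2018. \textit{Reinforcement Learning: An Introduction}. MIT Press, second edition.

Tao, T., and Vu, V. 2010. Random matrices: Universality of ESDs and the circular law. With an appendix by M. Krishnapur. \textit{Annals of Probability} 38.

Thomas, V. 2022. On the role of overparameterization in off-policy temporal difference learning with linear function approximation. In \textit{NeurIPS}.

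Tsitsiklis, J. N., and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. \textit{IEEE Transactions on Automatic Control} 42.

van Seijen, H.; van Hasselt, H.; Whiteson, S.; and Wiering, M. 2009. A theoretical and empirical analysis of Expected Sarsa. In \textit{IEEE ADPRL}.

\endgroup
\end{document}
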